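# A Randomized Premultiplier Simplex Algorithm with Fewer Pivots on Dense Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orlin's premultiplier method is a primal network simplex algorithm that selects entering arcs without reading supplies, capacities or flows. On a network with $n$ nodes and $m\le n^2$ arcs it makes $O(nm)$ pivots per scaling phase, and Aggarwal, Kaplan, Orlin and Tarjan implement a phase in $O(nm\log n)$ time. We give two randomized rules of the same kind, for problems that have an optimal solution and are started from a strongly feasible basis. If $m'$ arcs have finite capacity, a phase of the first rule takes an expected $O(n^2\log n+nm')$ pivots and $O(nm+nm'\log n+n^2\log^2 n)$ time, and it never exceeds the earlier bounds. The second rule saves pivots even when all arcs are capacitated. For integer data bounded by a polynomial in $n$, it solves the whole problem in an expected $O(n^{3/2}m^{1/2}\log^2 n+n^2\log^3 n)$ pivots, compared with $O(nm\log n)$ for Orlin's method. The second rule improves the number of pivots but not the running time.

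**Keywords:** Network flows, simplex algorithm, premultipliers, randomized pivot rules.

## 1 Introduction

The minimum cost flow problem asks for the cheapest way to route supplies to demands through a network with arc capacities. It includes the transportation, assignment, shortest path and maximum flow problems. The primal network simplex algorithm is one of the most widely used methods for it; see [2].

Let $G=(N,A)$ be a connected network without loops, with $n\ge2$ nodes and $m\le n^2$ arcs. Each node has a supply. Each arc $e$ has a cost $c_e$, lower bound zero, and a capacity $u_e\in(0,\infty]$. Let $m'$ be the number of finite capacities. For integer costs, $C\ge1$ bounds their absolute values; otherwise $C=\infty$. For integer supplies and finite capacities, $U\ge 1$ bounds their absolute values.

Natural pivot rules can need exponentially many pivots [19]. Tarjan [17] obtained a polynomial bound by allowing pivots that increase the cost. The first polynomial primal rule was Orlin's premultiplier method [13], which has $O(\min\{\log nC,\ m\log n\})$ scaling phases of $O(nm)$ pivots each. Aggarwal, Kaplan, Orlin and Tarjan [1] reduced the time per phase to $O(nm\log n)$; see also Tarjan [18].

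Special cases have smaller bounds. There are rules with $O(n^2\log C)$ pivots [3] and $O(n^2)$ pivots [15] for the assignment and shortest path problems, where the supplies are small. There is a rule with $nm$ pivots for maximum flow [11]. Outside the simplex method, problems with polynomially bounded integer data can be solved in almost linear time [5], and a recent preprint gives near-linear expected time [20]. We do not improve on those times.

A pivot rule with access to all the data may solve the problem by another method and steer by the answer. Counting its pivots is then a question about short paths in the flow polyhedron (see [4]). We consider rules that cannot do this. Call a rule **blind** if it chooses the entering arc using only the graph, the costs, the list of capacitated arcs, random bits, and the sequence of bases visited. Supplies and capacities affect a blind rule only through the outcome of the ratio test. Dantzig's rule, Bland's rule, the steepest edge rule and the premultiplier method are all blind. The bounds of [1, 13, 18] are the best polynomial bounds we know for a blind primal rule, even on uncapacitated networks.

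Put $\gamma=nm'$, except that if all capacities are finite we put
$$\gamma=\min\Big\{nm,\ \sum_e u_e\big/\min_e u_e\Big\}.$$
We prove two results about blind randomized rules. Both assume that an optimal solution exists and that a strongly feasible basis is given.

- A scaling phase can be carried out in an expected $O(n^2\log n+\gamma)$ pivots and $O(nm+\gamma\log n+n^2\log^2n)$ time (Theorem 1). For a dense transportation problem this is $O(n^2\log n)$ pivots instead of $O(n^3)$. If $m\ge n\log^2n$, the time is $O(nm)$ for uncapacitated networks, and also for networks whose capacities all lie in $[1,n/\log n]$.
- For integer data, with $\Lambda=\log n\log nC$, the whole problem can be solved in an expected $O\big((n^2\Lambda+n^{3/2}\sqrt{m'\Lambda}\,)\log nCU\big)$ pivots (Theorem 2). For dense networks with polynomially bounded data this is $O(n^{5/2}\log^2n)$ instead of $O(n^3\log n)$. This rule spends more time pricing arcs, and its running time does not improve on [1].

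Premultipliers are due to Orlin [13], our bound on the growth of potentials follows [10, 13], and the data structures come from [1, 18]. Cheriyan and Hagerup [6] introduced random arc selection in maximum flow algorithms, to limit how often the head of a selected arc is relabeled too early. Our union bound over relabeling orders follows the approach of [6, 7]. Cheriyan, Hagerup and Mehlhorn [7] compute a maximum flow with about $n^{3/2}m^{1/2}$ operations on flows by withholding arcs of small capacity. A blind rule does not know which arcs these are. Our second rule recognizes them by how often they move from one bound to the other, and pays for withholding them with the cost those moves have saved.

We use the following notation. A *basis* is a spanning tree together with a choice of bound for each non-tree arc. Given a flow $x$, an arc $e$ from $i$ to $j$ yields a *residual arc* $(i,j)$ of cost $c_e$ if $x_e<u_e$, and a residual arc $(j,i)$ of cost $-c_e$ if $x_e>0$. We name arcs by their ends even when parallel arcs exist. For node potentials $\pi$, the *violation* of $(i,j)$ is the negative of its reduced cost:
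$$v(i,j)=\pi(i)-\pi(j)-c_{ij}.$$
The cost of a cycle is minus the sum of its violations.

We also use flow decomposition [2]. If $x$ and $y$ are feasible, then $y-x$ is a sum of flows $\lambda_W>0$ around simple cycles $W$. Each $W$ is residual for $x$, its reverse is residual for $y$, and the cycles through $e$ carry $|y_e-x_e|$ in total. Adding any subset of these cycle flows to $x$ gives a feasible flow. Logarithms are to base 2. An arithmetic operation or a random choice takes unit time.

Section 2 describes our version of a scaling phase, and Section 3 counts its pivots. Section 4 gives the implementation and proves Theorem 1. Section 5 treats general capacities and proves Theorem 2. Section 6 concludes.

## 2 The Randomized Premultiplier Method

As in [1, 13], we assume nondegeneracy: in every feasible basis, each tree arc has flow strictly between its bounds. Starting from a strongly feasible basis [8], the usual perturbation of the supplies achieves this. It only breaks ties in the ratio test, and an optimal basis of the perturbed problem is optimal for the original one. For integer data, one multiplies supplies and capacities by $n$ and then changes each supply by less than $n$. This leaves $\gamma$ unchanged and changes $\log nCU$ by at most a constant factor.

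Root the basis tree at some node. A residual tree arc is *upward* if it points toward the root. The potentials $\pi$ are *premultipliers* if every upward arc has violation at least zero. An upward arc is called *zero* or *positive* according to its violation. The zero arcs form the *zero-forest*, and the nodes in its component containing the root are *eligible*. The simplex multipliers, which make all tree arcs zero, are premultipliers for any root.

**Lemma 1** (Orlin [13]). *Let $\pi$ be premultipliers, let $i$ be eligible, and let $(i,j)$ be a non-tree residual arc with $v(i,j)>0$. Then every arc of its basic cycle has nonnegative violation, so the cycle has negative cost. If the pivot saturates the arc $(p,q)$ of this cycle, then $\pi$ are premultipliers for the new tree rooted at $p$.*

**Proof:** Move the root to $i$. This reverses only zero arcs, so $\pi$ are still premultipliers. The cycle now consists of $(i,j)$ and the upward path from $j$ to $i$, which proves the first claim. The upward arcs together with $(i,j)$ give each node exactly one outgoing arc. Deleting $(p,q)$ leaves the new tree, with one outgoing arc at every node except $p$. These are its upward arcs when the root is $p$. □

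For use in Section 5, we describe a phase in a slightly general form. Fix an integer $L\ge1$. Each arc has a *weight* $w_e\in\{1,L\}$, and some non-tree arcs may be *frozen*. A frozen arc never enters the tree. Residual arcs inherit these attributes. The pair $(x,\pi)$ is *$\epsilon$-optimal* if $v(a)\le w_a\epsilon$ for every unfrozen residual arc $a$. With $L=1$ and no frozen arcs, this is the usual definition.

A phase starts from an $\epsilon$-optimal pair $(x^0,\pi^0)$, where $x^0$ is a basic feasible flow and $\pi^0$ are premultipliers. Two changes of attributes are permitted during the phase:

- **(R1)** The weight of a non-tree arc may be increased from 1 to $L$.
- **(R2)** A non-tree arc $e$ may be frozen at a moment when $x_e=x^0_e$.

Put $\delta=\epsilon/8$. Each node has an integer *level* $h(i)$, initially zero, and a *label* $d(i)=\pi^0(i)+\delta h(i)$. We maintain $d(i)\le\pi(i)\le d(i)+\delta$, and call $i$ *full* if $\pi(i)=d(i)+\delta$. The *rounded violation*
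$$\bar v(i,j)=d(i)-d(j)-c_{ij}$$
therefore differs from $v(i,j)$ by at most $\delta$. An unfrozen non-tree residual arc $a$ is *admissible* if $\bar v(a)\ge2w_a\delta$.

```
Procedure Improve-Approximation(ε)
begin
  while some node has level 0 do
    if some eligible node i has an outgoing admissible arc then
    begin                                              {pivot}
      choose an admissible arc out of i uniformly at random;
      pivot on it, and move the root as in Lemma 1;
    end
    else if some eligible node i is full then
      h(i) := h(i) + 1                                 {relabel}
    else
    begin                                              {raise}
      Δ1 := least violation of a positive tree arc
            with an eligible head (∞ if there is none);
      Δ2 := min {d(i) + δ − π(i) : i eligible};
      add min {Δ1, Δ2} to π(i) for every eligible i;
    end
end
```
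Figure 1: A scaling phase

An admissible arc has $v(a)\ge w_a\delta>0$. Hence Lemma 1 applies to every pivot, and every pivot decreases the cost. The choice of $\Delta_1$ ensures that a raise also preserves the premultiplier property.

**Lemma 2.** *Let $a=(i,j)$ be an unfrozen residual arc at any time in the phase. Then $\bar v(a)\le8w_a\delta$, and if $h(i)\ge1$ then $\bar v(a)<(2w_a+1)\delta$. After the start of the phase, an arc can become admissible only when its tail is relabeled.*

**Proof:** Initially $\bar v(a)=v(a)\le8w_a\delta$. The value $\bar v(a)$ increases only when $i$ is relabeled, and then by $\delta$. Consider the moment before such a relabel. If $a$ is a non-tree arc, it is not admissible, so $\bar v(a)<2w_a\delta$. If $a$ is a tree arc, then $v(a)\le0$ because $i$ is eligible, so $\bar v(a)\le\delta<2w_a\delta$. Both bounds therefore hold after the relabel.

The only residual arc created by a pivot is the reverse of the entering arc, and it has $\bar v<0$. Changes (R1) and (R2) preserve the bounds and make no arc admissible. Finally, when a pivot saturates $(p,q)$, the non-tree residual arc $(q,p)$ has $v\le0$ by Lemma 1. Thus $\bar v(q,p)\le\delta$, and this arc is not admissible. □

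**Lemma 3.** *No level exceeds $16L(n-1)$.*

**Proof:** Consider a moment at which some node has level zero, and let $x$ be the current flow. Let $t\ge0$ be such that $Y=\{i:h(i)>t\}$ is nonempty. We claim that some unfrozen arc $(i,j)$ leaving $Y$ is residual for $x$ and has its reverse residual for $x^0$.

If $x$ and $x^0$ differ on an arc of this cut, a cycle in the decomposition of $x^0-x$ leaves $Y$. The arc on which it leaves is unfrozen by (R2), so it will do. If the flows agree on the cut, take a tree arc in the cut. Its flow is strictly between its bounds in both $x$ and $x^0$. This proves the claim.

Let $v^0$ denote violation under $\pi^0$. Lemma 2 and the $\epsilon$-optimality of $(x^0,\pi^0)$ give
$$\delta\,(h(i)-h(j))=\bar v(i,j)+v^0(j,i)\le 8L\delta+8L\delta .$$
So consecutive occupied levels differ by at most $16L$, and the bound holds while level zero is occupied. The final relabel of the phase only moves a node to level one. □

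An *epoch* of a node is a maximal period during which its level is constant. Each node has at most $16Ln$ epochs. The total numbers of epochs and of relabels are therefore at most
$$R=16Ln^2 .$$
By Lemma 2, a residual arc enters the tree at most once in each epoch of its tail. Consequently,
$$\text{each arc of } A \text{ enters at most } 32Ln \text{ times in a phase.}\tag{1}$$

Let $P$ be the number of pivots in the phase. Each raise makes a node full or makes a positive arc zero. The former happens at most once per epoch. The latter happens at most $P+n$ times, because a zero arc stays zero until it leaves the tree. There are thus at most $R+P+n$ raises, and the phase terminates.

At termination every level is positive. Lemma 2 then gives $v(a)<(2w_a+2)\delta\le w_a\epsilon/2$ for every unfrozen residual arc. Hence the phase ends with an $\epsilon/2$-optimal pair.

## 3 The number of pivots in a scaling phase

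Call a pivot with entering arc $(i,j)$ a **crossing** if this arc leaves the tree during the phase, before $j$ is next relabeled. This includes the case in which the entering arc is itself the leaving arc.

A pivot that sends $\theta$ units around a cycle $W$ lowers the cost by $\sum_{a\in W}\theta v(a)$. We *credit* the term $\theta v(a)$ to the arc of $A$ underlying $a$. By Lemma 1 all credits are nonnegative, and their sum is the total decrease in cost.

**Lemma 4.** *If $e$ enters in a crossing, then $u_e$ is finite and $e$ leaves at its opposite bound. From entering to leaving, it is credited at least $u_ew_e\epsilon/8$.*

**Proof:** Let $e$ enter as $(i,j)$. Until $j$ is relabeled, $\bar v(i,j)$ does not decrease, so $v(i,j)\ge w_e\delta>0$. By Lemma 1, no pivot cycle contains $(j,i)$ during this time. The flow on $e$ therefore moves in one direction until $(i,j)$ is saturated. It moves by $u_e$ units, and each unit earns at least $w_e\delta$. □

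The random choice of the entering arc keeps the number of other pivots small.

**Lemma 5.** *Let $X$ be the number of crossings in a phase. With probability at least $1-2^{-n^2}$, we have $P=O(X+Ln^2\log n)$. Also $E[P]=O(E[X]+Ln^2\log n)$.*

**Proof:** At most $2m\le2n^2$ pivots have an entering arc whose tail is at level zero. We count only the others.

Fix a sequence $\sigma$ of at most $R$ nodes, regarded as a guess at the order of all relabels. Consider a counted pivot made at node $i$ after $t$ relabels, when $i$ has $s$ outgoing admissible arcs. Sort these arcs by the first position after $t$ at which their head occurs in $\sigma$. Use $\infty$ if there is no such position, and break ties by a fixed order of the arcs. Call the pivot *$\sigma$-late* if the chosen arc is among the last $\lceil s/2\rceil$. This definition makes sense whether or not the guess is right. Conditional on the past, the pivot is $\sigma$-late with probability at least $1/2$.

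We apply the Azuma–Hoeffding inequality [12]: if each of $k$ indicators equals one with conditional probability at least $1/2$, their sum is below $k/4$ with probability at most $e^{-k/8}$. Here we extend the indicators of lateness by ones after the phase ends. There are at most $(n+1)^R$ sequences $\sigma$. Put $k_0=\lceil16R\ln(n+1)\rceil$. Then
$$(n+1)^R\sum_{k\ge k_0}e^{-k/8}\le9(n+1)^{-R}\le2^{-n^2}.$$
So with probability at least $1-2^{-n^2}$, the following holds for all $\sigma$ at once: if there are at least $k_0$ counted pivots, at least a quarter of them are $\sigma$-late.

Now let $\sigma$ be the actual order of relabels. At most $X$ late pivots are crossings. For at most $n-1$ others, the entering arc stays in the tree to the end of the phase without its head being relabeled. In each remaining late pivot, the head of the entering arc $(i,j)$ is relabeled while the arc is still in the tree.

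Consider such a pivot. Until $j$ is relabeled, $(i,j)$ is a positive upward arc. Hence $i$ is not eligible, so it is not relabeled and is the tail of no other entering arc. When $j$ has been relabeled, so has the head of every arc $a$ that preceded $(i,j)$ in the sorted order. Since $h(i)\ge1$, Lemma 2 gave $\bar v(a)<(2w_a+1)\delta$ at the time of the pivot. Now $\bar v(a)<2w_a\delta$, so $a$ is no longer admissible.

At most $\lceil s/2\rceil-1\le(s-1)/2$ admissible arcs out of $i$ remain, so $s+1$ has been at least halved. By Lemma 2, $s$ never grows within an epoch. Each epoch therefore contains at most $\log(m+1)$ pivots of this kind. The number of counted pivots is at most
$$\max\{k_0,\ 4(X+n+R\log(m+1))\}=O(X+Ln^2\log n).$$
The bound on $E[P]$ follows because $P\le32Lnm$ always, by (1). □

## 4 Dynamic trees implementation

We use two known data structures, each with $O(\log n)$ amortized time per operation.

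The first is the dynamic tree of Sleator and Tarjan [14], with a residual capacity for each direction of a tree arc as in [9]. With a constant number of operations it finds the leaving arc, sends flow around the cycle, and exchanges the two arcs. No other part of the algorithm reads flows or capacities.

The second is the structure of Tarjan [18]; see also [1]. It maintains a forest with a value at each node and supports these operations:

- link two trees, or cut an edge;
- read or change the value of a node;
- add a number to all values in a tree;
- find a node of least value in a tree.

Each node $j$ keeps a heap of the positive tree arcs $(i,j)$, with keys $\pi(i)-c_{ij}$. A key does not change while its arc is positive, because $i$ is then not eligible. Each node also keeps a *candidate array*. At the start of each of its epochs, the node scans its incident arcs and fills this array with its outgoing admissible arcs. By Lemma 2, the array contains all of its outgoing admissible arcs throughout the epoch. Labels are stored explicitly, so admissibility is tested in constant time.

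We store four copies of the zero-forest. The values of node $i$ in them are:

1. the potential $\pi(i)$;
2. the distance $d(i)+\delta-\pi(i)$ from being full;
3. the least key in the heap of $i$ minus $\pi(i)$, or $\infty$ if the heap is empty;
4. zero if the candidate array of $i$ is nonempty, and one otherwise.

Initialization takes $O(m+n\log n)$ time. The other costs in a phase are as follows.

- **Scanning arcs.** Each node has at most $16Ln$ epochs, so filling the arrays takes $O(Lnm)$ time.
- **Selecting entering arcs.** Use the fourth copy to find an eligible node with a nonempty array. Remove uniformly random entries from that array until an admissible arc appears or the array is empty. In the first case, the arc is uniform among the admissible arcs out of the node. In the second, look for another node. The removals are charged to the scans, and an array becomes empty at most once per epoch. The remaining time is $O((P+R)\log n)$.
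- **Pivots.** Besides updating the first structure, insert the entering arc into a heap. Delete the leaving arc from its heap if it is positive, and cut it from the zero-forest otherwise. Only a constant number of node values change. The total is $O(P\log n)$.
- **Relabels and raises.** The second copy finds a full eligible node, or gives $\Delta_2$. The third gives $\Delta_1$. A raise is one addition in each of the first three copies. After it, use the third copy to find each arc that has become zero, remove it from its heap, and link it into the zero-forest. There are $O(P+R)$ relabels, raises and links, taking $O((P+R)\log n)$ time.

A phase therefore takes time
$$O\big(Lnm+(P+Ln^2)\log n\big).\tag{2}$$

Our first algorithm takes $L=1$ and freezes no arcs. It works in *rounds*. A round sets $\pi$ to the simplex multipliers and $\epsilon$ to the largest violation of a residual arc. If $\epsilon=0$, the basis is optimal and the algorithm stops. Otherwise the round runs $\lceil\log(4n^3)\rceil$ phases, halving $\epsilon$ after each.

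**Theorem 1.** *Suppose that the problem has an optimal solution and is nondegenerate, or is perturbed as in Section 2, and that a feasible basis is given. The algorithm just described is a blind primal simplex algorithm with $O(\min\{\log nC,\ m\log n\})$ scaling phases. Each phase takes*
$$O(n^2\log n+\gamma)\ \text{pivots}\qquad\text{and}\qquad O(nm+\gamma\log n+n^2\log^2n)\ \text{time},$$
*both in expectation and with probability at least $1-2^{-n^2}$. On every run, a phase takes $O(nm)$ pivots and $O(nm\log n)$ time.*

**Proof:** By Lemma 4 and (1), $X\le32nm'$. If all capacities are finite, the $\epsilon$-optimality of $x^0$ implies that the phase lowers the cost by at most $\epsilon\sum_eu_e$. Lemma 4 then gives $X\le8\sum_eu_e/\min_eu_e$. Thus $X=O(\gamma)$, and the bounds for a phase follow from Lemma 5, (1) and (2).

We count the rounds by the standard arc-fixing argument [10, 16]. Let a round start with parameter $\epsilon$, and put $\epsilon'=\epsilon/(4n^3)$. It ends with an $\epsilon'$-optimal pair $(x',\pi')$. Every basic cycle then costs at least $-n\epsilon'$, so the next round starts with parameter at most $n\epsilon'=\epsilon/(4n^2)$. By induction, so do all later rounds. For integer costs, a nonzero starting parameter lies between 1 and $nC$. This gives $O(\log nC)$ phases.

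For arbitrary costs, let $v'$ denote violation under $\pi'$. At the start of the round some basic cycle costs $-\epsilon$. One of its arcs $a$ has $v'(a)\ge\epsilon/n=4n^2\epsilon'$, so $a$ is not residual for $x'$. Suppose that $a$ is residual for the flow $x$ at the start of a later round. The decomposition of $x'-x$ then has a cycle through $a$. Its reverse is residual for $x'$, so its other arcs have $v'\ge-\epsilon'$. Its cost is at most $-4n^2\epsilon'+n\epsilon'<-n^2\epsilon'$. This is impossible, since the cycle is residual for $x$ and $x$ is $n\epsilon'$-optimal.

So each round that runs phases has an arc that is residual at its start and at the start of no later round. There are at most $2m$ such rounds, and hence $O(m\log n)$ phases. □

## 5 Networks with general capacities

With general capacities, (1) still allows on the order of $nm$ crossings per phase. By Lemma 4, however, an arc that crosses often has a small capacity compared with the decrease in cost. We first give such an arc weight $L$, so that each further crossing earns more. If it continues to cross, we freeze it. Freezing may exclude the optimal solution, so the whole sequence of phases is then repeated.

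In this section the costs are integers. Let $1\le L\le\sqrt n$ and $K=\lceil16n/L\rceil$. Then
$$KL\ge16n\qquad\text{and}\qquad K\ge16L.\tag{3}$$

```
Procedure Sweep
begin
  unfreeze all arcs; set w(e) := 1 and count(e) := 0 for all e;
  π := simplex multipliers;  ε := nC;
  while ε ≥ 1/(Ln) do
  begin                                            {one phase}
    freeze every non-tree arc e with count(e) ≥ 2K;
    run Improve-Approximation(ε), and whenever an arc e leaves:
      if this completes a crossing, add 1 to count(e);
      if count(e) ≥ K, set w(e) := L;
      if count(e) ≥ 2K and e began this phase as a non-tree
        arc at its present bound, freeze e;
    ε := ε/2;
  end
end
```
Figure 2: A sweep

These changes obey (R1) and (R2). They depend only on levels and bases, so the rule is blind. They take constant time per pivot and $O(m)$ further time per phase. A sweep has $\Phi=O(\log nC)$ phases. We call an arc *marked* once its count reaches $K$.

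**Lemma 6.** *A sweep contains at most $(2K+1)m'+32Ln^2\Phi$ crossings.*

**Proof:** By (1), the arcs that begin a phase in the tree make at most $32Ln^2$ crossings in that phase. It remains to count crossings of an arc $e$ in phases that it begins outside the tree. Only $m'$ arcs can cross.

Consider such a crossing that starts after the count of $e$ has reached $2K$. The count must have reached $2K$ in the same phase, for otherwise $e$ would have been frozen by the start of the phase. Also, $e$ must enter from the bound opposite to the one at which it began the phase, for otherwise it would already be frozen. By Lemma 4 the crossing returns $e$ to its starting bound, where it is frozen for the rest of the sweep. So $e$ makes at most one such crossing beyond its first $2K$. □

Write $c(x)$ for the cost of a flow $x$, and $z^*$ for the optimal cost.

**Lemma 7.** *If a sweep starts at $x^{\rm s}$ and ends at $x^{\rm f}$, then $c(x^{\rm f})-z^*\le\frac12\,(c(x^{\rm s})-z^*)$.*

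**Proof:** For phase $t$, let $\epsilon_t$ be its parameter and $x^t$ its initial flow. Let $F_t$ be the set of arcs that become frozen in this phase, including at its start. Let $M_t$ be the set of arcs marked before it. All these arcs have finite capacity by Lemma 4. Write $u(F)=\sum_{e\in F}u_e$.

Let $z_t$ be the least cost of a feasible flow in which the arcs of $F_1\cup\dots\cup F_t$ have their frozen values. Thus $z_0=z^*$. The sweep ends with $Ln\epsilon<1$, so every simple cycle of unfrozen residual arcs then has cost greater than $-1$. These costs are integers, so they are nonnegative. Hence $z_\Phi=c(x^{\rm f})$.

We claim that
$$z_t-z_{t-1}\le n\epsilon_t\,u(F_t)+L\epsilon_t\,u(M_t).\tag{4}$$
Let $y$ attain $z_{t-1}$, and decompose $y-x^t$ into cycles. None of them uses an arc frozen before phase $t$. Discard the cycles that meet $F_t$, and add the others to $x^t$. The resulting flow is feasible, and by (R2) it has the frozen values on $F_1\cup\dots\cup F_t$. Therefore
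$$z_t-z_{t-1}\le\sum_{W\text{ discarded}}\lambda_W\,(-c(W)).$$

The flow $x^t$ is $\epsilon_t$-optimal on all arcs not frozen before phase $t$, and unmarked arcs have weight one. So each of these cycles satisfies
$$-c(W)\le n\epsilon_t+L\epsilon_t\,|W\cap M_t|.$$
The discarded cycles carry at most $u(F_t)$ in total, and the cycles through a marked arc $e$ carry at most $u_e$. This proves (4).

Let $g_e$ be the total credit of $e$ in the sweep, so that $\sum_eg_e=c(x^{\rm s})-c(x^{\rm f})$. An arc $e\in F_t$ has made at least $K$ crossings with weight $L$, in phases with parameter at least $\epsilon_t$. By Lemma 4 and (3),
$$n\epsilon_tu_e\le\frac{8n}{KL}\,g_e\le\frac{g_e}{2}.$$
An arc $e$ that becomes marked in phase $r$ has made $K$ crossings in phases with parameter at least $\epsilon_r$. Hence
$$\sum_{t>r}L\epsilon_tu_e\le L\epsilon_ru_e\le\frac{8L}{K}\,g_e\le\frac{g_e}{2}.$$

The sets $F_t$ are disjoint. Summing (4) over $t$ therefore gives
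$$c(x^{\rm f})-z^*\le\sum_eg_e=c(x^{\rm s})-c(x^{\rm f}),$$
which rearranges to the stated inequality. □

Our second algorithm repeats sweeps until the simplex multipliers show that the basis is optimal.

**Theorem 2.** *In addition to the assumptions of Theorem 1, suppose that the costs, supplies and finite capacities are integers. Let $\Lambda=\log n\log nC$ and $L=\max\{1,\lfloor\sqrt{m'/(n\Lambda)}\rfloor\}$. Then repeated sweeps form a blind primal simplex algorithm that reaches an optimal basis in an expected $O(B)$ pivots, where*
$$B=\Big(n^2\Lambda+n^{3/2}\sqrt{m'\Lambda}\Big)\log nCU .$$
*Its expected running time is $O(B\log n+Lnm\log nC\,\log nCU)$.*

**Proof:** Since $m'\le n^2$, we have $L\le\sqrt n$. By Lemmas 5 and 6, the expected number of pivots in a sweep is
$$O\big(m'n/L+Ln^2\Phi\log n\big)=O\big(n^2\Lambda+n^{3/2}\sqrt{m'\Lambda}\,\big).$$

A basic feasible flow is integral and has entries at most $(n+m)U$. So $c(x)-z^*$ is an integer, initially at most $m(n+m)CU$. By Lemma 7 it is zero after $O(\log nCU)$ sweeps. By nondegeneracy the basis then has no arc of positive violation under the simplex multipliers, and the algorithm stops. The time bound follows by summing (2) over all phases. □

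## 6 Conclusions and Summary

Choosing entering arcs at random reduces a phase of the premultiplier method to an expected $O(n^2\log n+\gamma)$ pivots. When $m\ge n\log^2n$ and $\gamma=O(nm/\log n)$, it also reduces the time per phase from the $O(nm\log n)$ of [1] to an expected $O(nm)$.

For arbitrary polynomially bounded integer data, marking and freezing arcs lowers Orlin's pivot bound by a factor of $\sqrt{m/n}$, up to logarithms, and the rule remains blind. Our time bound for that rule is $n^{1/2}m^{3/2}$ up to logarithms, and it is dominated by the arc scans. We do not know whether the same pivot bound can be reached in $O(nm)$ time up to logarithms, or without dependence on $U$.

## References

[1] Aggarwal C. C., Kaplan H., Orlin J. B., and Tarjan R. E. A faster primal network simplex algorithm. Working Paper OR 315-96, MIT, 1996.

[2] Ahuja R. K., Magnanti T. L., and Orlin J. B. *Network Flows: Theory, Algorithms, and Applications.* Prentice Hall, 1993.

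[3] Ahuja R. K. and Orlin J. B. The scaling network simplex algorithm. *Operations Research* 40 (1992), S5–S13.

[4] Borgwardt S., De Loera J. A., and Finhold E. The diameters of network-flow polytopes satisfy the Hirsch conjecture. arXiv:1603.00325.

[5] Chen L., Kyng R., Liu Y. P., Peng R., Probst Gutenberg M., and Sachdeva S. Maximum flow and minimum-cost flow in almost-linear time. *FOCS* 2022. arXiv:2203.00671.

[6] Cheriyan J. and Hagerup T. A randomized maximum-flow algorithm. *SIAM Journal on Computing* 24 (1995), 203–226.

[7] Cheriyan J., Hagerup T., and Mehlhorn K. An $o(n^3)$-time maximum-flow algorithm. *SIAM Journal on Computing* 25 (1996), 1144–1170.

[8] Cunningham W. H. A network simplex method. *Mathematical Programming* 11 (1976), 105–116.

[9] Goldberg A. V., Grigoriadis M. D., and Tarjan R. E. Use of dynamic trees in a network simplex algorithm for the maximum flow problem. *Mathematical Programming* 50 (1991), 277–290.

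[10] Goldberg A. V. and Tarjan R. E. Finding minimum-cost circulations by successive approximation. *Mathematics of Operations Research* 15 (1990), 430–466.

[11] Goldfarb D. and Hao J. A primal simplex algorithm that solves the maximum flow problem in at most $nm$ pivots and $O(n^2m)$ time. *Mathematical Programming* 47 (1990), 353–365.

[12] Hoeffding W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58 (1963), 13–30.

[13] Orlin J. B. A polynomial time primal network simplex algorithm for minimum cost flows. *Mathematical Programming* 78 (1997), 109–129.

[14] Sleator D. D. and Tarjan R. E. A data structure for dynamic trees. *Journal of Computer and System Sciences* 26 (1983), 362–391.

[15] Sokkalingam P. T., Sharma P., and Ahuja R. K. A new pivot selection rule for the network simplex algorithm. *Mathematical Programming* 78 (1997), 149–158.

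[16] Tardos É. A strongly polynomial minimum cost circulation algorithm. *Combinatorica* 5 (1985), 247–255.

[17] Tarjan R. E. Efficiency of the primal network simplex algorithm for the minimum-cost circulation problem. *Mathematics of Operations Research* 16 (1991), 272–291.

[18] Tarjan R. E. Dynamic trees as search trees via Euler tours, applied to the network simplex algorithm. *Mathematical Programming* 78 (1997), 169–177.

[19] Zadeh N. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming* 5 (1973), 255–266.

[20] Maximum flow and minimum-cost flow in near-linear time. Preprint, arXiv:2612.21496, 2026.
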